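# Learning from Ranking Feedback: Minimax Regret for Every Assortment Size via Matching Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner repeatedly offers at most $q$ distinct items, whose utilities are linear in $d$ features, and observes a ranking drawn from a random utility model. Strachan, Vakili, Spaan and Olkhovskaya obtained regret $\tilde O(\dot\mu_{\min}^{-1}d\sqrt{T/q})$ for $q\le\sqrt d$, where $\dot\mu_{\min}$ is the smallest slope of the pairwise comparison probability. They asked whether the restriction on $q$ can be relaxed or removed. Under their noise assumption, we give an efficient algorithm with regret
$$O\Big(\dot\mu_{\min}^{-1}\sqrt{T\,(d^2/q+\log d)}\Big)$$
for all $d$, $q$ and $T$, with no hidden logarithms. For Plackett–Luce and Gaussian rankings with a parameter in the unit ball, we prove a matching lower bound. Longer rankings therefore help until $q\asymp d^2/\log d$, and no further. For $N$ items we replace $d^2$ by $d\min\{d,\log N\}$, which is tight for $N\ge d^{3/2}$ and large $T$. Finally, we replace the exponential dependence on the parameter norm $S$ by an additive term $\tilde O(S(d+d^2/q))$, which is optimal up to logarithms for $q\le d$.

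## 1 Introduction

An evaluator who orders $q$ options reveals more than one who compares two. Long lists are also more expensive to collect, so it matters how fast the benefit grows with $q$ and where it stops. We answer both questions for regret minimisation with linear utilities.

**Problem setting** A fixed set $\mathcal A\subset\mathbb R^d$ contains at most $N$ items. Item $x$ has utility $\langle\theta^*,x\rangle$, where $\|\theta^*\|_2\le S$. In each of $T$ rounds the learner offers an assortment of at most $q$ distinct items and sees them sorted by noisy utility. Its loss is the best utility minus the average utility offered.

**Existing theoretical results** If only the winner is revealed, larger assortments do not improve the worst-case rate [Saha, 2021]. For full rankings, the best bound we know is Theorem 3.7 of Strachan et al. [2026], whose proof gives
$$O\big(\dot\mu_{\min}^{-1}\,d\sqrt{T/q}\,\log^{3/2}(dT)\big)\qquad\text{for }q\le\sqrt d .$$
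Their algorithm searches over all $q$-subsets. The factor $\dot\mu_{\min}^{-1}$ is exponential in $S$ for Plackett–Luce noise and in $S^2$ for Gaussian noise. Their lower bound $\Omega(d\sqrt{T/q})$ is for Gaussian noise and a different protocol, in which each round is a multi-set of exactly $q$ items.

**Approach** Since an item cannot be repeated within an assortment, some utility differences can be measured only once per round, however large $q$ is. We show that few items are responsible for this. An exchange procedure finds $O(d^2)$ disjoint pairs whose comparisons predict all *unmatched* items at the full rate. The matched items are estimated directly, without their features, which accounts for the term $\log d$.

**Contributions** Our first contribution is the minimax rate for every assortment size, up to absolute constants (Corollary 3.9). Strachan et al. suggested that their rate might extend to $q\le d$. It extends to $q\asymp d^2/\log d$ and fails beyond that point. Second, we obtain the dependence on the number of items, which saves a factor of order $\sqrt{d/\log d}$ when $N$ is polynomial in $d$ and $q\le d$. Third, we remove the exponential dependence on $S$ from every term of the bound. We show that the remaining cost, of order $Sd^2/q$ for $q\le d$, is unavoidable.

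**Notation** We write $\|x\|_V=\sqrt{x^\top Vx}$. The letters $C,c$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants. In our results $\tilde O$ hides a fixed power of $\log(dT(2+S/r))$, with $r$ as in Assumption 2.1. A centred variable $X$ has *variance proxy* $v$ if $\mathbb Ee^{tX}\le e^{vt^2/2}$ for all $t$.

## 2 Learning Framework

### 2.1 Ranking Feedback Description

The set $\mathcal A$ lies in the Euclidean unit ball, and $u(x)=\langle\theta^*,x\rangle$. Throughout, $d,q,T\ge2$ and $N\ge d$. At time $t$ the learner picks a nonempty $A_t\subseteq\mathcal A$ with $|A_t|\le q$. It observes the order of the values $u(x)+\zeta_{t,x}$, $x\in A_t$, where the noises are i.i.d. and atomless.

Item $x$ beats item $y$ with probability $\mu(u(x)-u(y))$, where $\mu(v)=\mathbb P(\zeta-\zeta'\le v)$ for independent noises $\zeta,\zeta'$. As in Strachan et al. [2026], the learner knows $\mu$, $S$ and $T$.

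**Assumption 2.1.** For some $r,\kappa>0$, the function $\mu$ is differentiable on $[-r,r]$ and $\dot\mu\ge\kappa$ there.

The assumption of Strachan et al. is the case $r=2S$, $\kappa=\dot\mu_{\min}$. Since $\mu(0)=1/2$, we always have $\kappa r\le1/2$. The next condition is needed only for the refinement in $N$.

**Assumption 2.2.** The derivative $\dot\mu$ is $H$-Lipschitz on $[-r,r]$.

**Example 2.3.** Standard Gumbel noise gives the Plackett–Luce model, with $\mu(v)=1/(1+e^{-v})$. Standard Gaussian noise gives $\dot\mu(v)=e^{-v^2/4}/(2\sqrt\pi)$. Both satisfy the two assumptions with $r=2$, $\kappa=1/10$ and $H=1$, for every $S$.

The divergence $\mathrm{KL}(\zeta+v\,\|\,\zeta)$ between the shifted and unshifted laws equals $e^{-v}-1+v$ in the first case and $v^2/2$ in the second. Hence both satisfy
$$\mathrm{KL}(\zeta+v\,\|\,\zeta)\le v^2/2\qquad\text{for all }v\ge0.\tag{1}$$

### 2.2 Incorporating Ranking Feedback

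Any $\lfloor q/2\rfloor$ pairs fit into one assortment. We can therefore compare each of $m$ given pairs $n$ times in at most
$$n(1+3m/q)\tag{2}$$
rounds. The $n$ outcomes for each pair are i.i.d. If the pairs are disjoint, all $mn$ outcomes are independent, because they involve different noise variables.

Let $\bar\mu$ agree with $\mu$ on $[-r,r]$ and follow the tangent lines at $\pm r$ outside this interval. Its inverse $g:\mathbb R\to\mathbb R$ is $1/\kappa$-Lipschitz. Under Assumption 2.2, $g'$ is $H/\kappa^3$-Lipschitz.

### 2.3 Regret Definition and Framework

The *gap* of $x$ is $\max_{y\in\mathcal A}u(y)-u(x)$. The *range* of a set is the largest utility difference within it. The regret is
$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_{y\in\mathcal A}u(y)-\frac1{|A_t|}\sum_{x\in A_t}u(x)\Big).$$
For given $d,q,T$ and noise law, let $\mathcal R(N,S)$ be the minimax regret over $\|\theta^*\|_2\le S$ on the worst set of at most $N$ items. The value $N=\infty$ allows every finite set. Our rates are expressed through
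$$\Gamma_N=\frac{d\min\{d,\log N\}}q+\log d,\qquad \Gamma_\infty=\frac{d^2}q+\log d .$$

## 3 Algorithm via Matching Designs and Analysis

We first give a confidence interval, then the algorithm built on it, and then the lower bounds. Complete proofs are in Appendices A–D.

### 3.1 Confidence Interval for a Matching Design

Set $k=\max\{2d,\min\{q,d^2\}\}$, so that $2d\le k\le d^2$.

**Definition 3.1.** Let $\lambda>0$ and $\mathcal B\subseteq\mathcal A$ with $|\mathcal B|>2k$. Take $k$ disjoint pairs $(x_i,y_i)$ in $\mathcal B$, and put $z_i=x_i-y_i$ and $V=\lambda I+\sum_iz_iz_i^\top$. The pairs form a *matching design* if
$$\|x-y\|^2_{V^{-1}}\le4d/k\qquad\text{for all unmatched }x,y\in\mathcal B.\tag{3}$$

The procedure **Estimate**$(\mathcal B,n)$ estimates utilities relative to a pivot item $o$.

1. If $|\mathcal B|>2k$, compute a matching design with $\lambda=1/(n\kappa^2S^2)$. Call the matched items the *core*, and let $o$ be any unmatched item. Otherwise take any $o\in\mathcal B$, let the core be $\mathcal B\setminus\{o\}$, and skip step 3.
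2. Compare each core item $x$ with $o$ a total of $n$ times. Set $\hat u(x)=g(\hat p)$, where $\hat p$ is the fraction won by $x$. Set $\hat u(o)=0$.
3. Compare each matched pair $n$ times, and let $\hat p_i$ be the fraction won by $x_i$. For unmatched $x$, set $\hat u(x)=\langle\hat\theta,x-o\rangle$.

There are two choices of $\hat\theta$, each with associated numbers $(h,\beta)$.

- **Estimator I** is the unique solution of $\kappa\lambda\hat\theta+\sum_i(\bar\mu(\langle\hat\theta,z_i\rangle)-\hat p_i)z_i=0$. The left side is the gradient of a strongly convex function. Here $(h,\beta)=(d,0)$.
- **Estimator II** is $\hat\theta=V^{-1}\sum_ig(\hat p_i)z_i$. We use it only when Assumption 2.2 holds and $\log N<d$. Here $(h,\beta)=(\log N,\,H\sqrt d/(4\kappa^3))$.

**Theorem 3.2.** *There is an absolute constant $C_0\ge1$ with the following property. Let Assumption 2.1 hold, let $\mathcal B$ have range at most $r$, and let $s\ge1$. Then Estimate$(\mathcal B,n)$ uses at most $n(2+9k/q)$ rounds, and with probability at least $1-e^{-s}$,*
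$$\max_{x\in\mathcal B}|\hat u(x)-u(x)+u(o)|\le\frac{C_0}{\kappa\sqrt n}\sqrt{\frac{dh}k+\log d+s}+\frac\beta n .$$

Matching designs are found by Fedorov's exchange method, applied to pairs.

**Lemma 3.3.** *A matching design can be reached from any $k$ disjoint pairs by at most $2k\log(1+4k/\lambda)$ exchanges.*

*Proof.* Since $\sum_i\|z_i\|_{V^{-1}}^2\le d$, some pair has $\|z_i\|^2_{V^{-1}}\le d/k$. If an unmatched pair violates (3), substitute it for pair $i$. The pairs remain disjoint. By the matrix determinant lemma and $d/k\le1/2$, the determinant of $V$ is multiplied by at least
$$(1-d/k)(1+4d/k)\ge1+d/k\ge e^{d/(2k)}.$$
The determinant always lies between $\lambda^d$ and $(\lambda+4k)^d$, which bounds the number of exchanges. □

*Proof sketch of Theorem 3.2.* The matched comparisons are independent, so a regression bound together with (3) controls the unmatched items. The core has at most $2d^2$ items and is handled by a union bound. See Appendix A. □

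### 3.2 Algorithm for learning with ranking feedback

> **Algorithm 1** (elimination with matching designs)
>
> **Input:** a set $\mathcal A_0\subseteq\mathcal A$ and one of the two estimators.
>
> Put $\Gamma=dh/q+\log d$ and $\varepsilon_\ell=r2^{-\ell}$. Let $L\ge0$ be the least integer with $\varepsilon_L\le\kappa^{-1}\sqrt{\Gamma/T}$.
>
> **For** $\ell=1,\dots,L$:
> 1. Set $s_\ell=L-\ell+1$ and $n_\ell=\big\lceil 64C_0^2(dh/k+\log d+s_\ell)/(\kappa\varepsilon_\ell)^2+8\beta/\varepsilon_\ell\big\rceil$.
> 2. Obtain $\hat u$ from Estimate$(\mathcal A_{\ell-1},n_\ell)$.
> 3. Keep $\mathcal A_\ell=\{x\in\mathcal A_{\ell-1}:\hat u(x)\ge\max\hat u-\varepsilon_\ell/2\}$.
>
> Afterwards offer a single item of $\mathcal A_L$. Stop whenever round $T$ is completed.

**Theorem 3.4 (main theorem).** *Let Assumption 2.1 hold. For all $d,q,T\ge2$:*

*(a) If $r\ge2S$, Algorithm 1 with $\mathcal A_0=\mathcal A$ and Estimator I satisfies*
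$$R_T\le\frac C\kappa\sqrt{T\Big(\frac{d^2}q+\log d\Big)}.$$

*(b) If $r<2S$, the same algorithm, started from the set of Proposition 3.5, satisfies*
$$R_T\le\frac C\kappa\sqrt{T\Big(\frac{d^2}q+\log d\Big)}+\tilde O\Big(\frac{S\,(d+d^2/q)}{(\kappa r)^2}\Big).$$

*(c) If Assumption 2.2 also holds and Estimator II is used when $\log N<d$, then $d^2/q+\log d$ can be replaced by $\Gamma_N$ in both bounds. The price is an additive $CH\kappa^{-3}(1+d/q)\sqrt d\log T$.*

Part (a) needs only the noise assumption of Strachan et al. In part (b), $\kappa$ and $r$ are absolute constants for both noises of Example 2.3. Part (b) rests on the following warm-up.

**Proposition 3.5.** *Let Assumption 2.1 hold with $r<2S$. There is a randomised procedure that uses $\tilde O((d+d^2/q)/(\kappa r)^2)$ rounds and returns a set $\mathcal A_0$. With probability at least $1-1/T$, this set has range at most $r$ and contains an item of gap at most $2S/T$.*

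*Proof (sketch).* For part (a), phase $\ell$ lasts $O(\Gamma s_\ell/(\kappa\varepsilon_\ell)^2)$ rounds. A first failure in that phase costs at most $T\varepsilon_{\ell-1}$, because the active sets are nested. Both contributions sum geometrically, so no logarithm of $T$ appears.

The warm-up sorts random batches of items. Two nearly tied items give a linear measurement of $\theta^*$, and only $\tilde O(d)$ such measurements can be substantially new. Well-separated items are ordered without error, and their order lets us discard other items. Together these two effects halve the undecided set with each batch. See Appendices B and C. □

*Remark 3.6.* No step enumerates assortments. The computation consists of polynomially many scans over pairs of items, matrix operations, evaluations of $g$, and explicit convex programs.

### 3.3 Lower bounds

Both lower bounds hold in the protocol of Section 2, where the learner may vary the assortment size.

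**Theorem 3.7.** *Suppose the noise satisfies (1). For all $d,q,T\ge2$, $S>0$ and $N\ge d^{3/2}$,*
$$\mathcal R(N,S)\ge c\min\{ST,\sqrt{T\Gamma_N}\}.$$
*For $d\le N<d^{3/2}$, the same holds with $d/q+\log d$ in place of $\Gamma_N$.*

**Theorem 3.8.** *For standard Gumbel or Gaussian noise and $S\ge1$,*
$$\mathcal R(\infty,S)\ge c\min\Big\{T,\frac{Sd^2}{q\log^2d}\Big\}.$$

Theorem 3.8 uses the fact that rankings hide large margins. One known item beats almost every member of a large family. To learn whether it also beats the best member, the learner must first find a good member. That search may cost order $S$ per round.

**Corollary 3.9.** *For Plackett–Luce or Gaussian rankings:*

*(i) For all $d,q,T\ge2$,* $\ \mathcal R(\infty,1)\asymp\min\{T,\ d\sqrt{T/q}+\sqrt{T\log d}\}$.

*(ii) If $N\ge d^{3/2}$ and $T/\log^2T\ge d+d^2/q$, then* $\mathcal R(N,1)\asymp\sqrt{T\Gamma_N}$.

*(iii) If $S\ge1$, $q\le d$ and $T\ge Sd^2/q$, then* $\mathcal R(\infty,S)=\tilde\Theta(d\sqrt{T/q}+Sd^2/q)$.

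*Proof.* Combine Theorems 3.4, 3.7 and 3.8 with Example 2.3 and the trivial bound $R_T\le2ST$. For (ii), note that $(1+d/q)\log d\le\Gamma_N\le d+d^2/q$. The first inequality makes the additive term of Theorem 3.4(c) at most $C\sqrt{T\Gamma_N}$, and the second gives $\Gamma_N\le CT$. □

## 4 Related Literature

**Rank breaking** Negahban et al. [2018] exploited the independence of disjoint comparisons within a ranking. Strachan et al. [2026] used it to sharpen the confidence interval of Zhu et al. [2023]. Their Appendix E proposes fitting a single family of disjoint pairs, but leaves this as a heuristic because greedy selection may repeat an item. Lemma 3.3 and the separate treatment of the core resolve that difficulty.

**Duelling bandits** For $q=2$, Saha [2021] obtained the rates $\tilde O(d\sqrt T)$ and $\tilde O(\sqrt{dT\log N})$, with constants that depend on the smallest slope. For logistic comparisons, Ben Yahmed et al. [2026] and Zhang et al. [2026] remove this dependence from the leading term. Their linear bounds retain additive terms of order $e^{2S}d^3$ and $e^{4S}S^2d^2$, respectively. Both papers treat general function classes, and the second allows changing contexts. We cover neither extension.

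**Ranking feedback** Lee et al. [2025] bound the suboptimality of a final policy in terms of the realised assortment sizes. Alovisetti et al. [2026] study PAC learning of a ranking in log-concave random utility models. Linear semi-bandits [Takemura et al., 2021] also select distinct items, but they observe numerical rewards and compete with the best feasible set rather than the best item.

**Techniques** The exchange method is due to Fedorov [1972]. Leverage bounds at its local optima appear in Madan et al. [2019] and Bhaskara et al. [2023]. Estimator I follows Filippi et al. [2010]. Phased elimination is standard [Lattimore and Szepesvári, 2020], and confidence levels that loosen across phases appear in Auer and Ortner [2010].

Lemma C.2 and the halving of an undecided set adapt the inference-dimension method of Kane et al. [2017, 2019]. Hopkins et al. [2020] extended that method to noisy comparisons by distinguishing separated points from clusters. Sorting with imprecise comparisons was studied by Ajtai et al. [2016]. Our lower bound in $N$ uses the vectors of DeVore [2007]. Nearly orthogonal items were used earlier for misspecified bandits by Lattimore et al. [2020].

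## 5 Conclusion and Discussion

With linear utilities, the worst-case regret falls as $1/\sqrt q$ until $q$ reaches order $d^2/\log d$. It then stays at order $\sqrt{T\log d}$. The parameter norm need only enter through an additive term that is nearly linear in $S$.

Two gaps remain. For $d\le N<d^{3/2}$, the leading terms of our bounds differ by up to a factor of order $\sqrt{\log d}$. The additive term in Theorem 3.4(b) is shown to be optimal only for $q\le d$ and $T\ge Sd^2/q$.

## A Formal proof of the confidence interval

We prove Theorem 3.2. The number of rounds follows from (2), applied to at most $2k$ pairs in step 2 and $k$ pairs in step 3. All utility differences in $\mathcal B$ lie in $[-r,r]$, where $\mu=\bar\mu$.

**Core items.** There are at most $2d^2$ of them. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-s}/2$ all their winning fractions are within $\sqrt{(s+\log(8d^2))/(2n)}$ of their means. Since $g$ is $1/\kappa$-Lipschitz, the claimed bound holds on the core.

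For the unmatched items, let $Z$ be the matrix with rows $z_i^\top$, and put $\Delta=\hat\theta-\theta^*$. The error at $x$ is $\langle\Delta,x-o\rangle$. The matrix $V^{-1/2}Z^\top$ has operator norm at most one, and $\sqrt\lambda S=1/(\kappa\sqrt n)$.

**Estimator I.** The variables $\xi_i=\hat p_i-\mu(\langle\theta^*,z_i\rangle)$ are independent and centred, with variance proxy $1/(4n)$. Every unit projection of $V^{-1/2}Z^\top\xi$ therefore has variance proxy $1/(4n)$. A union bound over a $1/2$-net of the sphere of size at most $5^d$ gives, with probability at least $1-e^{-s}/2$,
$$\|Z^\top\xi\|_{V^{-1}}\le C\sqrt{(d+s)/n}.$$
The estimating equation can be written as
$$\kappa\lambda\Delta+\sum_i\big(\bar\mu(\langle\hat\theta,z_i\rangle)-\bar\mu(\langle\theta^*,z_i\rangle)\big)z_i=Z^\top\xi-\kappa\lambda\theta^* .$$
Take the inner product with $\Delta$. As $\bar\mu$ has slope at least $\kappa$ everywhere,
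$$\kappa\|\Delta\|_V^2\le\|\Delta\|_V\big(\|Z^\top\xi\|_{V^{-1}}+\kappa\sqrt\lambda S\big).$$
Hence $\|\Delta\|_V\le C\kappa^{-1}\sqrt{(d+s)/n}$. By (3) and $d/k\le1/2$, every unmatched $x$ has error at most $C\kappa^{-1}\sqrt{(d^2/k+s)/n}$.

**Estimator II.** Write $g(\hat p_i)=\langle\theta^*,z_i\rangle+\eta_i+b_i$, with $\eta_i$ centred and $b_i$ deterministic. The $\eta_i$ are independent. Changing one comparison moves $g(\hat p_i)$ by at most $1/(\kappa n)$, so by the bounded differences inequality $\eta_i$ has variance proxy $1/(4\kappa^2n)$. Expanding $g$ around $\mathbb E\hat p_i$ gives
$$|b_i|\le\frac H{2\kappa^3}\operatorname{Var}(\hat p_i)\le\frac H{8\kappa^3n}.$$
For unmatched $x$, put $\alpha=ZV^{-1}(x-o)$. Then $\|\alpha\|_2\le2\sqrt{d/k}$ by (3), and
$$\langle\Delta,x-o\rangle=\langle\alpha,\eta\rangle+\langle\alpha,b\rangle-\lambda(x-o)^\top V^{-1}\theta^* .$$
With probability at least $1-e^{-s}/2$, the first term has absolute value at most $C\kappa^{-1}\sqrt{d(\log N+s)/(kn)}$ for all unmatched $x$. The second has absolute value at most $2\sqrt{d/k}\cdot\sqrt k\,H/(8\kappa^3n)=\beta/n$. The third has absolute value at most $2\sqrt{d/k}\sqrt\lambda S\le\sqrt2/(\kappa\sqrt n)$. Adding the three completes the proof. □

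## B Formal regret analysis

**Lemma B.1.** *If $\mathcal A_0$ has range at most $r$, the expected regret of Algorithm 1 against the best item of $\mathcal A_0$ is at most $C\kappa^{-1}\sqrt{T\Gamma}+C(1+d/q)\beta\log T$.*

*Proof.* Gaps in this proof are measured within $\mathcal A_0$. For the analysis we let all $L$ phases run, and count only the first $T$ rounds.

Say that phase $\ell$ *succeeds* if the error in Theorem 3.2 is at most $\varepsilon_\ell/4$. If phases $1,\dots,\ell$ succeed, then by induction $\mathcal A_\ell$ contains the best item and all its members have gap at most $\varepsilon_\ell$. Let $F$ be the first unsuccessful phase, with $F=L+1$ if there is none. Each phase uses fresh noise, so the choice of $n_\ell$ gives $\mathbb P(F=\ell)\le e^{-s_\ell}$ for $\ell\le L$.

Items offered in a phase $\ell<F$ have gap at most $\varepsilon_{\ell-1}$. All items offered later belong to $\mathcal A_{F-1}$. The expected regret is thus at most
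$$\sum_{\ell=1}^Ln_\ell(2+9k/q)\,\varepsilon_{\ell-1}+T\,\mathbb E\varepsilon_{F-1}.\tag{4}$$
Since $\varepsilon_{\ell-1}=2^{s_\ell}\varepsilon_L$,
$$T\,\mathbb E\varepsilon_{F-1}\le T\varepsilon_L\Big(1+\sum_{s\ge1}(2/e)^s\Big)\le4\kappa^{-1}\sqrt{T\Gamma}.$$

If $L=0$ we are done. Otherwise the minimality of $L$ gives $\varepsilon_L\ge\frac12\kappa^{-1}\sqrt{\Gamma/T}$. Together with $\kappa r\le1/2$, this also gives $L\le C\log T$.

The definition of $k$ and the bounds $\log d\le h\le d$ imply $k/q\le1+2d/q$ and $dh/k\le dh/q+1$. Therefore
$$(1+k/q)(dh/k+\log d)\le2dh/q+1+(2+2d/q)\log d\le4\Gamma .$$
Rounding up $n_\ell$ costs only a constant factor, because $\kappa\varepsilon_\ell\le1$. The sum in (4) is consequently at most
$$\frac{C\Gamma}{\kappa^2\varepsilon_L}\sum_{s\ge1}s2^{-s}+C(1+d/q)\beta L ,$$
which has the claimed order. □

*Proof of Theorem 3.4.* If $r\ge2S$, then $\mathcal A$ has range at most $r$. Part (a) is then Lemma B.1 with $(h,\beta)=(d,0)$.

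For (b), each warm-up round costs at most $2S$. Failure of the warm-up contributes at most $2S$ in expectation. On success, competing with the best item of $\mathcal A_0$ instead of that of $\mathcal A$ loses at most $2S$ in total, and Lemma B.1 bounds the rest.

Part (c) follows in the same way with Estimator II when $\log N<d$. Otherwise $\Gamma_N=\Gamma_\infty$ and there is nothing to prove. □

## C The warm-up

We prove Proposition 3.5. Write $[v]=\max\{-r,\min\{r,v\}\}$ for $v$ clipped to $[-r,r]$. Since $\mu$ is nondecreasing, $[g(\mu(v))]=[v]$ for every real $v$.

To *measure* a pair $(x,y)$ means to estimate $[u(x)-u(y)]$ by $[g(\hat p)]$, where $\hat p$ is the fraction of comparisons won by $x$. By (2) and Hoeffding's inequality, $m$ pairs can all be measured to accuracy $\eta\le r$, with failure probability $\delta$, in
$$O\big((1+m/q)(\kappa\eta)^{-2}\log(2m/\delta)\big)\tag{5}$$
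rounds.

### C.1 Estimating all differences in a batch

**Lemma C.1.** *Given $m$ items, one can compute an antisymmetric table $D$ in $(1+m/q)(\kappa r)^{-2}\operatorname{polylog}(2m/\delta)$ rounds such that, with probability at least $1-\delta$,*
$$\big|D(x,y)-[u(x)-u(y)]\big|\le r/8\qquad\text{for all pairs.}$$

*Proof.* There is an explicit sorting network on $m$ inputs with at most $J_0=O(\log^22m)$ layers of disjoint comparators [Batcher, 1968]. Take $J_0\ge1$, and put $J=\lceil\log_22m\rceil$ and $\eta=r/(24JJ_0)$. Every measurement below has accuracy $\eta$. The cost and the failure probability follow from (5) and a union bound.

Run the network, deciding each comparator by the sign of its measurement. A comparator can err only if its two utilities differ by at most $\eta$. Minimum and maximum are 1-Lipschitz in the supremum norm. By induction on the layers, the utility of the $i$-th output $y_i$ is therefore within $J_0\eta$ of the $i$-th smallest utility. In particular, $u(y_j)-u(y_i)\ge-2J_0\eta$ for $i<j$.

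Next measure the at most $mJ$ pairs $(y_j,y_i)$ for which $j-i$ is a power of two. For any $i<j$, the difference $u(y_j)-u(y_i)$ is a sum of at most $J$ such increments $v_a$. Let $D(y_j,y_i)$ be the clipped sum of their measurements. It is within $J\eta$ of $[\sum_a[v_a]]$.

If no $v_a$ exceeds $r$, this last quantity equals $[\sum_av_a]$. Otherwise both $\sum_a[v_a]$ and $\sum_av_a$ are at least $r-2JJ_0\eta$, so their clipped values differ by at most $2JJ_0\eta$. The total error is at most $3JJ_0\eta=r/8$. □

Call $x$ and $y$ *tied* if $|D(x,y)|\le r/2$. When the table is accurate, tied items differ in utility by less than $r$. For untied items, the sign of $D$ gives their true strict order.

### C.2 Discarding items by order alone

Fix a total order $<$ on $\mathcal A$ along which $u$ is nondecreasing. A nonempty set $Q=\{y_1<\dots<y_j\}$ *dominates* $x$ if $y_j-x$ lies within distance $1/T$ of the convex cone generated by $y_2-y_1,\dots,y_j-y_{j-1}$. For $j=1$ the cone is $\{0\}$.

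Domination implies $u(x)\le u(y_j)+S/T$, and it persists when $Q$ is enlarged. Given the order on $Q$, it can be tested by nonnegative least squares. The next lemma is the pigeonhole argument of Kane et al. [2017, 2019], in the form we need.

**Lemma C.2.** *There is $k_0=O(d\log(dT))$ such that every $Q\subseteq\mathcal A$ has fewer than $k_0$ members $x$ not dominated by $Q\setminus\{x\}$.*

*Proof.* Choose $k_0$ with $2^{k_0-1}>(1+4k_0T)^d$. Suppose $y_1<\dots<y_{k_0}$ are such members, and put $w_i=y_{i+1}-y_i$. The $2^{k_0-1}$ subset sums of the $w_i$ lie in a ball of radius $2k_0$. By a volume comparison, two of them are within distance $1/T$.

Hence $\|\sum_i\gamma_iw_i\|_2\le1/T$ for some nonzero $\gamma\in\{-1,0,1\}^{k_0-1}$. After a change of sign, its first nonzero entry is $\gamma_j=-1$. Then $y_{k_0}-y_j=\sum_{i\ge j}w_i$ is within $1/T$ of $\sum_{i>j}(1+\gamma_i)w_i$. So $\{y_{j+1},\dots,y_{k_0}\}$ dominates $y_j$, a contradiction. □

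### C.3 Forming clusters

Let the *undecided set* $U$ initially be a maximal $1/T$-separated subset of $\mathcal A$. It has at most $(3T)^d$ items, and one of them has gap at most $S/T$. Start with $V=\lambda I$, where now $\lambda=(r/(32S))^2$.

Choose $p_0=\tilde O(d)$ such that $2^p\le(1+4p/\lambda)^d$ implies $p\le p_0$. Put $E=\lceil d\log_2(3T)\rceil+1$, and choose $n=\tilde O(d)$ with
$$n\ge150k_0,\qquad2^n\ge(100n^2+1)^{p_0},\qquad2^n\ge8ET .$$

Run $E$ epochs, stopping early if $U$ becomes empty. An epoch draws $X_1,\dots,X_{10n}$ independently and uniformly from $U$, computes the table of the drawn items, and starts with an empty set $Q$ of *anchors*. For $i=1,\dots,10n$, if $X_i$ is still in $U$, it takes the following steps.

1. If $X_i$ is tied with some $a\in Q$, record $z=X_i-a$ for one such $a$ and add $zz^\top$ to $V$. Otherwise add $X_i$ to $Q$.
2. Move every $x\in U$ with $\|x-a\|_{V^{-1}}\le1$ for some $a\in Q$ out of $U$ and into the *cluster* of one such $a$.
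3. Discard every remaining $x\in U$ that is dominated by $Q$.

Step 3 reads the order on $Q$ from the table, and uses any order if the table is inconsistent. The anchors of an epoch are pairwise untied, so an accurate table gives the true order.

Each processed $X_i$ enters a cluster in step 2. For an anchor this is immediate, and for a recorded pair it follows from $V\succeq zz^\top$.

Just before $z$ is recorded we have $\|z\|_{V^{-1}}>1$, since $X_i$ is still undecided. Each record therefore at least doubles $\det V$. After $p$ records $\det V\le(\lambda+4p)^d$, so there are at most $p_0$ records over all epochs.

**Lemma C.3.** *Given the earlier epochs, the probability that an epoch has an accurate table but fails to halve $|U|$ is at most $2^{1-n}$.*

*Proof.* Let $U_0$ be the undecided set at the start of the epoch. We distinguish two cases according to the number of anchors.

*At least $n$ anchors.* Call a sequence *free* if its entries are distinct and none is dominated by its predecessors. With an accurate table, the anchors form a free subsequence of the draws. Choosing entries from last to first and using Lemma C.2, we see that an $n$-set has at most $k_0^n$ free orderings. The probability that the draws contain a free subsequence of length $n$ is thus at most
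$$\binom{10n}n\frac{k_0^n}{n!}\le\Big(\frac{10e^2k_0}n\Big)^n\le2^{-n}.$$

*Fewer than $n$ anchors.* The conditions in steps 2 and 3 persist as $Q$ and $V$ grow. With an accurate table, the final $U$ therefore consists exactly of the items of $U_0$ that meet neither condition for the final $Q$ and $V$.

Describe the epoch by the positions of its anchors and the pairs of positions of its records. There are at most $(10e)^n(100n^2+1)^{p_0}\le2^{6n}$ descriptions. Each involves at most $n+p_0\le2n$ positions.

Fix a description and the draws at its positions. Through the true order, these determine a candidate $U'$ for the final undecided set. The other draws, of which there are at least $8n$, are independent of $U'$. If $|U'|>|U_0|/2$, they all avoid $U'$ with probability at most $2^{-8n}$. But no draw is undecided at the end of the epoch. A union bound over descriptions bounds the probability of this case by $2^{-2n}$. □

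### C.4 Selecting the starting set

Give each table, and the measurement below, failure probability $1/(2T(E+2))$. By Lemma C.3 and $2^n\ge8ET$, with probability at least $1-1/T$ all of them are accurate and every epoch halves $|U|$. We work on this event.

After $E$ epochs, $U$ is empty. Each discarded item exceeds some anchor in utility by at most $S/T$, and all anchors are in clusters. The best clustered item $x^\circ$ therefore has gap at most $2S/T$.

Measure the recorded pairs $z_i$ to accuracy $r/(32\sqrt{p_0})$, obtaining values $\hat v_i$. These pairs are tied, so clipping does not change their true differences. The estimate $\hat\theta=V^{-1}\sum_i\hat v_iz_i$ then satisfies
$$\|\hat\theta-\theta^*\|_V\le\sqrt\lambda S+r/32=r/16 .$$
Two items of one cluster are within distance 2 in the norm $\|\cdot\|_{V^{-1}}$. Hence $\hat\theta$ predicts their utility difference to within $r/8$.

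In each cluster choose a *leader* that maximises $\langle\hat\theta,\cdot\rangle$, and compute the table $D$ of all leaders. For an item $x$ whose cluster has leader $y$, set
$$\hat\Delta(x)=\max_{y'\text{ leader}}D(y',y)+\langle\hat\theta,y-x\rangle .$$
Return $\mathcal A_0=\{x:\hat\Delta(x)\le r/4\}$, or any single item if this set is empty.

Let $w$ be the largest utility of a leader, so that $u(x^\circ)-r/8\le w\le u(x^\circ)$. The first term of $\hat\Delta(x)$ is within $r/8$ of $\min\{r,w-u(y)\}$. The second is nonnegative and within $r/8$ of $u(y)-u(x)$. In particular $\hat\Delta(x^\circ)\le w-u(x^\circ)+r/4\le r/4$, so $x^\circ\in\mathcal A_0$.

Conversely, let $x\in\mathcal A_0$. Its first term is at most $r/4$, which forces $w-u(y)<r$. It follows that $w-u(x)\le\hat\Delta(x)+r/4\le r/2$. Thus $\mathcal A_0$ has range at most $5r/8$.

It remains to count rounds, in units of $(\kappa r)^{-2}$:

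- The $E$ tables of size at most $10n$ cost $\tilde O(d(1+d/q))$.
- The recorded pairs cost $\tilde O(d(1+d/q))$, by (5).
- The table of at most $10nE$ leaders costs $\tilde O(1+d^2/q)$.

These three bounds also hold outside the good event. This proves Proposition 3.5. □

## D Lower bounds

Revealing the noisy utilities can only help the learner, so we may include them in the transcript. By the chain rule, the divergence between two laws of a transcript is then the expected sum of the divergences of its observations. We also use the following consequence of data processing, valid for any laws $P,P'$ and event $\mathcal E$:
$$P(\mathcal E)\log\frac1{P'(\mathcal E)}\le\mathrm{KL}(P\|P')+\log2.\tag{6}$$

### D.1 Proof of Theorem 3.7

**Lemma D.1.** *Under (1), $\mathcal R(d,S)\ge\frac18\min\{ST,\sqrt{T\log d}\}$ for every $q$.*

*Proof.* Take $\mathcal A=\{e_1,\dots,e_d\}$ and $\varepsilon=\min\{S,\frac12\sqrt{(\log d)/T}\}$. Let $P_j$ be the law under $\theta^*=\varepsilon e_j$, and $P_0$ the law under $\theta^*=0$. Item $e_j$ appears at most once per round, so $\mathrm{KL}(P_j\|P_0)\le T\varepsilon^2/2\le\frac18\log d$.

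Let $X$ be a uniform item from the assortment of a uniform round. The regret under $P_j$ is $\varepsilon TP_j(X\ne e_j)$. Put $\bar p=d^{-1}\sum_jP_j(X=e_j)$. Convexity and data processing give $\mathrm{kl}(\bar p,1/d)\le\frac18\log d$, where $\mathrm{kl}$ is the binary divergence.

On the other hand, $\mathrm{kl}(3/4,1/d)>\frac18\log d$. For $d=2$ the left side exceeds $0.13$, and for $d\ge3$ it exceeds $\frac34\log d-0.57$. So $\bar p<3/4$, and the average regret is at least $\varepsilon T/4$. □

This bound does not come from a shortage of items. For $d\ge3$, the same proof applies to the candidates $e_1,\dots,e_{d-1}$ together with arbitrarily many multiples of $e_d$.

**Lemma D.2.** *Let $M\ge25$ and $K\ge5M$. Let $a_1,\dots,a_K\in\mathbb R^{d'}$ be unit vectors with $0\le\langle a_i,a_j\rangle\le2/\sqrt M$ for $i\ne j$. Let $m\ge1$ be an integer with $md'\le d$ and $K^m\le N$. Then, under (1),*
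$$\mathcal R(N,S)\ge\tfrac18\min\Big\{ST,\ m\sqrt{MT\log(K/M)/(10q)}\Big\}.$$

*Proof.* Put $\varepsilon=\min\{S/m,\sqrt{M\log(K/M)/(10qT)}\}$. The items are all vectors $m^{-1/2}(a_{j_1},\dots,a_{j_m})$. The parameter is $\varepsilon\sqrt m(a_{I_1},\dots,a_{I_m})$ with independent uniform indices, and its norm is $\varepsilon m\le S$. Each block $b$ with $j_b\ne I_b$ adds at least $\varepsilon/2$ to the gap of an item.

Fix a block $b$ and the indices of the other blocks. Let $P_j$ be the law when $I_b=j$, and $P_0$ the law when block $b$ of the parameter is zero. Let $w_{t,j}$ be the fraction of items in $A_t$ with $j_b=j$, and set $\mathcal E_j=\{\sum_tw_{t,j}\ge T/M\}$. At most $M$ of these events hold at once, so $K^{-1}\sum_jP_0(\mathcal E_j)\le M/K$.

For given $j$, stop the transcript when the learner announces an assortment that brings $\sum_tw_{t,j}$ to $T/M$ or more, before its feedback arrives. The stopped transcript determines $\mathcal E_j$. It contains at most $qT/M$ observations whose mean under $P_j$ exceeds that under $P_0$ by $\varepsilon$. The at most $qT$ others are shifted by an amount in $[0,2\varepsilon/\sqrt M]$. Its divergence is therefore at most
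$$\frac{\varepsilon^2}2\cdot\frac{5qT}M\le\frac14\log\frac KM .$$
Applying (6) to a uniform $j$ together with its stopped transcript gives
$$\frac1K\sum_jP_j(\mathcal E_j)\le\frac14+\frac{\log2}{\log5}<0.69 .$$
Outside $\mathcal E_j$ we have $\sum_t(1-w_{t,j})\ge24T/25$. Block $b$ thus contributes at least $\varepsilon T/8$ to the average regret, and summing over the blocks proves the lemma. □

*Proof of Theorem 3.7.* For $d<125$ we have $\Gamma_N\le C\log d$, and Lemma D.1 suffices. Assume $d\ge125$. The standard basis, with $M=d/5$, $K=d$ and $m=1$, gives $c\min\{ST,\sqrt{Td/q}\}$ in Lemma D.2. Together with Lemma D.1, this proves the statement for $N<d^{3/2}$.

Now let $N\ge d^{3/2}$ and $h=\min\{d,\log N\}$. For a prime $p\ge5$, take the normalised indicator vectors of the graphs of all polynomials of degree at most two over $\mathbb F_p$ [DeVore, 2007]. Each graph has $p$ points, and two graphs share at most two. The vectors therefore satisfy the hypothesis of Lemma D.2 with $d'=M=p^2$ and $K=p^3$.

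Write $\phi(p)=p^2/\log p$. Choose the largest prime $p\in[5,\sqrt d]$ with $\phi(p)\le16d/h$. One exists because $\phi(5)<16$. By Bertrand's postulate there is a prime $p'\in(p,2p)$, and maximality leaves two cases:

- If $p'>\sqrt d$, then $\phi(p)\ge d/(2\log d)\ge d/(2h)$.
- If $\phi(p')>16d/h$, then $\phi(p)\ge\phi(p')/4>4d/h$.

In both cases $d/(2h)\le\phi(p)\le16d/h$. Take $m=\lfloor\min\{d/p^2,\log N/(3\log p)\}\rfloor$, which is at least one since $p^3\le d^{3/2}\le N$. Then
$$m^2p^2\log p\ge\frac14\min\Big\{\frac{d^2}{\phi(p)},\frac{h^2\phi(p)}9\Big\}\ge\frac{dh}{72}.$$
Lemma D.2 gives $c\min\{ST,\sqrt{Tdh/q}\}$. The larger of this bound and that of Lemma D.1 proves the theorem. □

### D.2 Proof of Theorem 3.8

Let $d_0$ be a sufficiently large absolute constant, and put $G=24\log d$. If $d<d_0$, take the items $e_1,e_2$ and $\theta^*\in\{Se_1,Se_2\}$. The first round costs $S/2$ on average, which suffices. If $1\le S<4G$, Theorem 3.7 gives $c\min\{T,d^2/q\}$, which also suffices. We may thus assume $d\ge d_0$ and $S\ge4G$.

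Both noise laws satisfy $\mathrm{KL}(\zeta+v\|\zeta)\le v^2$ for $|v|\le1$, and $\mathbb P(\zeta-\zeta'\ge v)\le e^{-v}$ for $v\ge4$.

**Instances.** Put $m=d-1$. The items are $e_d$ and the *cube items* $(s/\sqrt m,0)$ with $s\in\{\pm1\}^m$. Draw $\sigma$ uniformly from $\{\pm1\}^m$ and let $\theta^*=(G\sigma/\sqrt m,w)$. The *low* instance has $w=G/2$ and the *high* instance has $w=S/2$. In both, $\|\theta^*\|_2\le S$.

Call a round *exploring* if it offers a cube item. At least half of the items in such a round are cube items, so it costs at least $S/8$ in the high instance. Any other round offers only $e_d$. It reveals nothing and costs $G/2$ in the low instance. Set
$$t_0=\Big\lfloor\min\Big\{\frac T2,\frac{2^{-12}m^2}{qG^2}\Big\}\Big\rfloor ,$$
and let $\mathcal E$ be the event that at most $t_0$ rounds are exploring. This event is determined by the learner's randomness and the rankings in the first $t_0$ exploring rounds.

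**Coupling.** Consider an auxiliary process in which $e_d$ is always ranked first, stopped after $t_0$ exploring rounds. It offers cube items at most $n=qt_0\le d^2$ times. Couple it to both instances by using the same $\sigma$, the same learner randomness and the same noises. The three processes agree through these rounds unless, in the auxiliary process, one of the following occurs:

- (i) an offered cube item has $\langle s,\sigma\rangle\ge m/4$;
- (ii) the noise of an offered cube item exceeds that of $e_d$ in the same round by at least $G/4$.

Event (ii) has probability at most $d^2e^{-G/4}\le1/16$.

For event (i), let $Y$ be the auxiliary transcript, including the noisy utilities of the cube items. Flipping $\sigma_i$ moves each of their means by $2G/m\le1$. The coordinates of $\sigma$ are independent, so the mutual information satisfies
$$I(\sigma;Y)\le\sum_{i=1}^mI(\sigma_i;Y\mid\sigma_{-i})\le mn(2G/m)^2\le2^{-10}m .$$
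If $\sigma$ were independent of $Y$, Hoeffding's inequality would bound the probability of (i) by $d^2e^{-m/32}\le e^{-m/64}$. Apply (6) to the joint law of $(\sigma,Y)$ and the product of its marginals. This bounds the true probability of (i) by $1/16+(64\log2)/m\le1/8$.

**Conclusion.** The coupling gives $\mathbb P_{\rm low}(\mathcal E)+\mathbb P_{\rm high}(\mathcal E^c)\ge3/4$. On $\mathcal E$, the low instance incurs regret at least $TG/4$. On $\mathcal E^c$, the high instance incurs regret at least $(t_0+1)S/8$. One of the two therefore has expected regret, averaged over $\sigma$, at least
$$\frac38\min\Big\{\frac{TG}4,\frac{(t_0+1)S}8\Big\}\ge c\min\Big\{T,\frac{Sd^2}{q\log^2d}\Big\}.\qquad\square$$
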